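# Interpretable to Everyone at Once: A Three-Halves Law for β-Interpretable Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is β-interpretable for a feature if, in every cluster, at least a β fraction of the nodes agree on that feature. We ask what it costs to be β-interpretable for $m$ binary features at once, each chosen by a different user. The cost is the mutual information between a node's features and its cluster. Write $\beta=(1+\delta)/2$. Independent features cost $O(\delta^2m)$, and so does any data set if agreement is only required on average over the clusters. We show that the true worst-case cost is $\min\{\delta^2m^2,\ \delta^{3/2}m\}$, up to a factor $O(\log(e/\delta))$. This holds for soft clusterings, and for ordinary partitions of large data sets. The upper bound rests on a plank theorem that exploits the fact that an odd number of votes cannot tie. The same exponent governs the logarithm of the number of clusters when the features split into independent groups of size $o(m)$. For arbitrary data, $O(m^3(2\beta)^m)$ clusters suffice.

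## 1 Introduction

A clustering that informs a public decision usually has several readers, and they care about different things. Saisubramanian, Galhotra and Zilberstein [11] proposed a simple test of whether one reader can make sense of it. Every cluster should have a dominant value of that reader's feature of interest (FoI), shared by at least a β fraction of its nodes.

For example, suppose that $m$ agencies share one clustering of a country's districts. One asks whether a district has adequate sanitation, another whether it is urban, and several others whether it is poor, each using its own poverty line. Every agency wants to label every cluster "mostly yes" or "mostly no". Repairing an evenly split cluster for one agency may create an even split for another.

In [11], several features are handled by taking the Cartesian product of their values. A β fraction of each cluster must then agree on all features together, which needs $\beta2^m$ clusters on uniform binary data. The agencies need less, since their majorities may consist of different districts. To our knowledge, the cost of this weaker requirement has not been studied.

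Rate-distortion theory suggests that independent fair bits are the hardest data, and that a majority of $(1+\delta)/2$ costs about $\delta^2$ nats per feature. This prediction fails because the score of [11] is a *minimum* over clusters. The right exponent is $3/2$.

Our contributions are: (i) a formulation of joint interpretability, and data on which it costs $\Omega(\delta^{3/2})$ per feature (Section 2); (ii) a construction that matches this bound up to a logarithm on all data (Section 3); and (iii) consequences for partitions, the k-center objective and the number of clusters (Section 4).

## 2 Problem Formulation

Let $V$ be a set of $n$ nodes. Each node $v$ has a *record* $\Psi(v)\in\{-1,1\}^m$, and $P$ denotes the distribution of the record of a uniformly random node. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. We use its standard properties [4]: convexity, data processing, Pinsker's inequality, and superadditivity when the second argument is a product.

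A *soft clustering* gives each node weights $w_z(v)\ge0$ on finitely many clusters $z$, with $\sum_zw_z(v)=1$. It is *hard* if all weights are 0 or 1. Cluster $z$ has mass $\pi_z=\frac1n\sum_vw_z(v)$ and a distribution of records $P_z$, so that $P=\sum_z\pi_zP_z$. Conversely, every such decomposition comes from the weights $w_z(v)=\pi_zP_z(\Psi(v))/P(\Psi(v))$.

**Quantifying Joint Interpretability:** The *margin* of a distribution $Q$ on records is $\min_j|\mathbb E_Qx_j|$. The margin of a nonzero measure is that of its normalization. Throughout, $\beta=(1+\delta)/2$ and $0<\delta\le1$.

**Definition 1.** A clustering *has margin δ*, or is *jointly β-interpretable*, if every $P_z$ has margin at least δ.

For a hard clustering, this says exactly that it is β-interpretable in the sense of [11] for each feature separately.

**Definition 2.** The *information* of a clustering $\mathcal C$ is
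$$\mathrm{Inf}(\mathcal C)=\sum_z\pi_zD(P_z\|P).$$

This is the mutual information between a random node's record and its cluster, the usual measure of complexity in information-based clustering [12]. It also measures how much a published cluster label reveals about an individual. With $k$ clusters, $\mathrm{Inf}(\mathcal C)\le\ln k$.

**Problem Statement:** Determine $R(m,\delta)$, the supremum over data sets of the least information of a soft clustering with margin δ.

**Theorem 3.** *For all $m\ge1$ and $0<\delta\le1$,*
$$\tfrac1{128}\min\{\delta^2m^2,\ \delta^{3/2}m\}\ \le\ R(m,\delta)\ \le\ U(m,\delta):=\min\{3\delta^2m^2,\ 200\,\delta^{3/2}\ln(e/\delta)\,m\}.$$

### 2.1 Two baselines

If the features are independent, we can apply Theorem 3 to each one and take the product of the resulting clusterings. This costs at most $3\delta^2m$.

Alternatively, allow any data but require only $\sum_z\pi_z|\mathbb E_{P_z}x_j|\ge\delta$ for each $j$. Flip each bit of a node's record independently with probability $1-\beta$, and use the result $z$ as its cluster. The averaged requirement holds because $\mathbb E[z_jx_j]=\delta$. The information is at most $m(\ln2-H(\beta))=\Theta(\delta^2m)$, where $H$ is the binary entropy. This is Shannon's rate-distortion function for fair bits [4].

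The exponent $3/2$ therefore needs both dependent features and a guarantee for every cluster.

### 2.2 Lower bound on the cost

The hard instances consist of users who cut the same numeric attribute at slightly different points near its median.

**Lemma 4.** *For all $m$ and δ, there is a data set such that every $Q$ with margin at least δ satisfies $D(Q\|P)\ge\frac1{128}\min\{\delta^2m^2,\delta^{3/2}m\}$. Its features form independent groups of size at most $\delta^{-1/2}$.*

*Proof.* Put $L=\min\{m,\lfloor\delta^{-1/2}\rfloor\}$, $M=2\lceil1/\delta\rceil$ and $\eta=1/M$. Then $\delta/4\le\eta\le\delta/2$.

We first build one group of $L$ features. Let $u$ be uniform on $\{1,\dots,M\}$. For $1\le i\le L$, set $x_i=1$ exactly when $u\le M/2-\lfloor L/2\rfloor+i-1$. Call the resulting distribution $P_0$.

Let $Q$ have margin at least δ. We may assume that it is supported within the support of $P_0$. Write $p_i=P_0(x_i=1)$ and $q_i=Q(x_i=1)$. The $q_i$ are nondecreasing, and each is either *low*, at most $(1-\delta)/2$, or *high*, at least $(1+\delta)/2$.

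If all are low, then
$$p_L-q_L\ge(\lceil L/2\rceil-1)\eta+\delta/2\ge L\eta/2\ge L\delta/8.$$
If all are high, then $q_1-p_1\ge\lfloor L/2\rfloor\eta+\delta/2\ge L\delta/8$. In both cases Pinsker's inequality gives $D(Q\|P_0)\ge L^2\delta^2/32$.

Otherwise some $q_i$ is low and $q_{i+1}$ is high. The event $\{x_i=-1,\ x_{i+1}=1\}$ has $P_0$-mass η and $Q$-mass $c\ge\delta\ge2\eta$. By data processing,
$$D(Q\|P_0)\ge c\ln(c/\eta)-c+\eta\ge c\,(\ln2-\tfrac12)\ge\delta/6\ge L^2\delta^2/32.$$
The second inequality holds because $\ln y-1+1/y$ increases for $y\ge1$.

Now take $\lfloor m/L\rfloor\ge m/(2L)$ independent groups, and make the remaining features constant. Superadditivity gives $D(Q\|P)\ge mL\delta^2/64$. Finally, $L\ge\frac12\min\{m,\delta^{-1/2}\}$. ∎

Applying Lemma 4 to every cluster proves the lower bound in Theorem 3.

## 3 Solution Approach

It is enough to construct a single good cluster, provided that we can do so for every distribution.

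**Lemma 5.** *Suppose that for every distribution $P'$ on $\{-1,1\}^m$ there is a $Q$ with margin at least δ and $D(Q\|P')\le B$. Then every data set has a soft clustering with margin δ, information at most $B$, and at most $2^m$ clusters.*

The proof is a separation argument, given in the Appendix. We now present two constructions of a single cluster.

### 3.1 Reweighting single nodes

The first is an exponential form of Bang's sign-choice argument [3].

**Lemma 6.** *Let $\delta<1$ and $a=\operatorname{artanh}\delta$. For every distribution $P$, there is a measure $\nu\le P$ with mass at least $(1+\delta)^{-m}$ and margin at least δ. Its normalization $Q$ satisfies $D(Q\|P)\le a^2m^2/2$.*

*Proof.* For $\varepsilon\in\{-1,1\}^m$, let $\nu_\varepsilon(x)=P(x)e^{a(\varepsilon\cdot x-m)}\le P(x)$. The average of its mass over ε is $(e^{-a}\cosh a)^m=(1+\delta)^{-m}$. Choose ε to maximize the mass, and let $Q$ be the normalization of $\nu_\varepsilon$. Flipping $\varepsilon_j$ cannot increase the mass, so
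$$1\ge\mathbb E_Qe^{-2a\varepsilon_jx_j}=\cosh2a-\sinh2a\cdot\mathbb E_Q[\varepsilon_jx_j].$$
Hence $\mathbb E_Q[\varepsilon_jx_j]\ge\tanh a=\delta$. With $Q_s\propto Pe^{s\,\varepsilon\cdot x}$, we have
$$D(Q\|P)=\int_0^as\operatorname{Var}_{Q_s}(\varepsilon\cdot x)\,ds\le a^2m^2/2.\qquad∎$$

For large $m$, Lemma 6 gives only $D(Q\|P)\le m\ln(1+\delta)$, which has exponent 1.

### 3.2 Reweighting odd panels

The second construction reweights *panels* of $N$ independent nodes, where $N$ is odd and of order $1/\delta$. A panel's vote total on a feature is never zero, and is rarely close to zero. We move each expected total a constant distance away from zero, and then return a random member of the panel. This divides both the margin and the cost by $N$.

The force needed to move a total depends on its spread, which in turn depends on how the other features have been reweighted. We therefore let the maximization choose the force as well as the sign. For $t\in[0,1]$, $\varepsilon\in\{-1,1\}$ and $s\ne0$, define
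$$\varphi_{t,\varepsilon}(s)=2t-t^2\,(2|s|-\varepsilon s)-\frac1{|s|}.$$

> **Algorithm 1** `odd_panel`
>
> **Input:** a distribution $P$ and a margin $\delta\le1/6$
>
> 1. Let $N$ be the largest odd integer at most $1/(6\delta)$.
> 2. For a panel $(x^1,\dots,x^N)$, let $S_j=x^1_j+\dots+x^N_j$.
> 3. Choose $t\in[0,1]^m$ and $\varepsilon\in\{-1,1\}^m$ to maximize $\mathbb E_{P^N}\exp\sum_j\varphi_{t_j,\varepsilon_j}(S_j)$.
> 4. Let $\Gamma\propto P^N\exp\sum_j\varphi_{t_j,\varepsilon_j}(S_j)$.
> 5. **Return** the distribution $Q$ of a uniformly chosen member of a panel drawn from Γ.

The next lemma analyzes Lines 3 and 4. It assumes nothing about the dependence among the totals.

**Lemma 7.** *Let Π be a distribution on a finite set, and let $S_1,\dots,S_m$ be real functions with $|S_j|\ge1$ everywhere. There is a distribution Γ such that*
$$|\mathbb E_\Gamma S_j|\ge\tfrac16\ \text{ for all }j,\qquad\text{and}\qquad\Gamma\le\Pi\cdot\exp\Big(\sum_j\mathbb E_\Pi\frac1{|S_j|}\Big).$$

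*Proof.* Let $Z(t,\varepsilon)=\mathbb E_\Pi\exp\sum_j\varphi_{t_j,\varepsilon_j}(S_j)$. Choose a maximizer on the compact set $[0,1]^m\times\{-1,1\}^m$, with value $Z^*$, and put
$$\Gamma=\frac{\Pi}{Z^*}\exp\sum_j\varphi_{t_j,\varepsilon_j}(S_j).$$

*The density bound.* Since $2|s|-\varepsilon s\ge|s|$,
$$\varphi_{t,\varepsilon}(s)\le-\big(t|s|^{1/2}-|s|^{-1/2}\big)^2\le0.$$
Hence $\Gamma\le\Pi/Z^*$. By Jensen's inequality,
$$Z^*\ge Z(0,\varepsilon)\ge\exp\Big(-\sum_j\mathbb E_\Pi\frac1{|S_j|}\Big).$$

*The means.* Fix $j$, and write $\tau=t_j$, $Y=\varepsilon_jS_j$, $\mu=\mathbb E_\Gamma Y$ and $\sigma=\mathbb E_\Gamma|Y|\ge1$. At the maximizer,
$$\frac{\partial\ln Z}{\partial t_j}=2-2\tau(2\sigma-\mu).$$
This would be positive if $\tau=0$, so $\tau>0$. If $\tau<1$, the derivative vanishes. If $\tau=1$, we use $2\sigma-\mu\ge\sigma\ge1$. In both cases,
$$\tau(2\sigma-\mu)\ge1.\tag{1}$$

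Flipping $\varepsilon_j$ cannot increase $Z$, so $\mathbb E_\Gamma e^{-2\tau^2Y}\le1$. With $g(y)=e^{-y}-1+y\ge0$, this reads
$$2\tau^2\mu\ge\mathbb E_\Gamma\,g(2\tau^2Y).\tag{2}$$
In particular $\mu\ge0$, so (1) gives $2\tau^2\sigma\ge\tau$.

The function $g$ is convex and increases on $[0,\infty)$. It satisfies $g(y)\ge g(|y|)$, because $g(-y)-g(y)=2(\sinh y-y)\ge0$ for $y\ge0$. Thus (2) and Jensen's inequality give
$$2\tau^2\mu\ge g(2\tau^2\sigma)\ge g(\tau)\ge\frac{\tau^2}2-\frac{\tau^3}6\ge\frac{\tau^2}3.$$
Therefore $\mu\ge1/6$. ∎

**Lemma 8.** *Let $N$ be odd, and let $S$ be a sum of $N$ independent, identically distributed $\pm1$ variables with arbitrary mean. Then $\mathbb E\,|S|^{-1}\le(3+\frac12\ln N)/\sqrt N$.*

The proof is in the Appendix.

*Proof of the upper bound in Theorem 3.* By Lemma 5, it suffices to find one suitable $Q$ for each $P$. The point mass at the most likely record has margin 1 and divergence at most $m\ln2$. This proves the first bound in $U$ for $\delta>1/2$, and the second for $\delta>1/6$. For $\delta\le1/2$ we have $\operatorname{artanh}\delta\le2\delta$, so Lemma 6 proves the first bound.

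For $\delta\le1/6$, run Algorithm 1. Since $N$ is odd, Lemma 7 applies with $\Pi=P^N$. The output satisfies
$$|\mathbb E_Qx_j|=\frac{|\mathbb E_\Gamma S_j|}N\ge\frac1{6N}\ge\delta.$$
Let $\Gamma_1,\dots,\Gamma_N$ be the marginals of Γ, whose average is $Q$. Convexity, superadditivity, and Lemmas 7 and 8 give
$$D(Q\|P)\le\frac1N\sum_iD(\Gamma_i\|P)\le\frac1ND(\Gamma\|P^N)\le\frac{(3+\frac12\ln N)\,m}{N^{3/2}}.$$
Since $1/(18\delta)\le N\le1/(6\delta)$, this is at most $18^{3/2}\cdot2.2\,\delta^{3/2}\ln(e/\delta)\,m$. The constant is below 200. ∎

**Remark 9.** It matters that the forbidden intervals are all centered at zero. Suppose that we instead require $|\mathbb E_Qx_j-c_j|\ge\delta$ for arbitrary centers $c_j$. With $\lceil1/\delta\rceil$ copies of one fair bit, the forbidden intervals can cover $[-\frac12,\frac12]$, which forces divergence at least $1/8$. Independent groups of this kind cost $\Omega(\delta m)$. So no argument that permits arbitrary centers can prove Theorem 3.

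## 4 Results for Hard Clusterings

Lemma 4 applies to hard clusterings as it stands, and it is unaffected by replicating every node. The upper bound carries over when $n$ is large. The two theorems of this section are proved in the Appendix.

### 4.1 Solution quality vs. joint interpretability

**Theorem 10.** *Fix $m$ and δ. Every data set has a hard clustering with margin δ and information at most $U(m,\delta)+o(1)$. The error term tends to zero as $n\to\infty$, uniformly over data sets.*

Suppose that the nodes also lie in a metric space and have been divided into a fixed number of clusters by a k-center algorithm. Apply Theorem 10 inside each cluster. By the chain rule, the information rises by at most $U(m,\delta)+o(1)$. No cluster diameter grows, so the radius at most doubles when each new cluster receives its own center.

### 4.2 Effect on the number of clusters

**Theorem 11.** *Let $K$ be the fewest clusters in a jointly β-interpretable hard clustering of a given data set. The following hold with no restriction on $n$.*

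1. *For every data set, $K=O(m^3(2\beta)^m)$, with an absolute constant.*
2. *Fix δ and let $m\to\infty$. If $P$ is a product over groups of $o(m)$ features, with arbitrary dependence inside each group, then eventually $\ln K\le600\,\delta^{3/2}\ln(e/\delta)\,m$.*
3. *For $m\ge\delta^{-1/2}$, some data set with independent groups of size at most $\delta^{-1/2}$ has $\ln K\ge\delta^{3/2}m/128$.*

For fixed $\beta<1$, part 1 is exponentially below the $\beta2^m$ clusters that the Cartesian-product definition can require. Parts 2 and 3 give the three-halves law for the number of clusters on grouped data.

## 5 Related Work

**Interpretable and information-based clustering.** The closest work is [11], which introduced β-interpretability and gave algorithms for one FoI, possibly a composite one. Mutual information as the complexity of a soft clustering is standard [12]. Classical rate-distortion theory [4] constrains an average over clusters, and gives the exponent 2 of Section 2.1. Viewing a soft clustering as a splitting of $P$, and its cost as a convex envelope, is familiar from Bayesian persuasion with entropy costs [7]. Lemma 5 uses that viewpoint.

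**Plank theorems.** The condition $|\mathbb E_Qx_j|<\delta$ describes a plank in the simplex of distributions. Theorem 3 determines, up to a logarithm, how large a divergence ball $m$ such planks can cover. Plank theorems are surveyed in [13]. Those of Bang [3] and Ball [2], and the recent centered version in [6], compare the radius with the sum of the widths. This corresponds to the term $\delta^2m^2$. Nazarov [10] obtains a sum of squares, corresponding to $\delta^2m$, under a Bessel-type hypothesis that limits dependence. Alon, Bergmann, Coppersmith and Odlyzko [1] treat a related discrete problem for sign vectors.

We take the sign flip from Bang and the use of a non-quadratic potential from Nazarov. Passing from a reweighted product to its marginal follows Csiszár [5]. We are not aware of an earlier form of Lemma 7, or of the intermediate exponent.

## 6 Conclusion

Making every cluster readable to many users costs about $\delta^{3/2}$ nats per user in the worst case. Users who apply nearby cut-offs to the same attribute are therefore harder to serve than users with unrelated interests. Up to a logarithm, no other dependence is worse.

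Three questions remain open. We do not know whether the logarithm in Theorem 3 is necessary. For the number of clusters under arbitrary dependence, our bounds leave the worst-case $(\ln K)/m$ between $\Omega(\delta^{3/2})$ and $\delta+o(1)$. Finally, Algorithm 1 is an existence argument, and we claim no polynomial running time for it.

## 7 Appendix

### 7.1 Proof of Lemma 5

Let $\mathcal Q$ be the set of distributions on the support of $P$ with margin at least δ. It is compact and contains every point mass on that support. The set
$$A=\operatorname{conv}\{(Q,D(Q\|P)):Q\in\mathcal Q\}+\{0\}\times[0,\infty)$$
is closed and convex. We need to show that $(P,B)\in A$.

If not, strict separation gives a function $h$ on the support of $P$ and a number $\lambda\ge0$ such that
$$\lambda D(Q\|P)-\mathbb E_Qh>\lambda B-\mathbb E_Ph\qquad\text{for all }Q\in\mathcal Q.$$
The point mass at a maximizer of $h$ rules out $\lambda=0$. After rescaling and shifting, we may assume that $\lambda=1$ and $\mathbb E_Ph=0$.

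Put $P'=Pe^h/\mathbb E_Pe^h$. Since $\mathbb E_Pe^h\ge1$, every $Q\in\mathcal Q$ has
$$D(Q\|P')=D(Q\|P)-\mathbb E_Qh+\ln\mathbb E_Pe^h>B.$$
Distributions with mass outside the support of $P$ have infinite divergence from $P'$. This contradicts the hypothesis.

Finally, merge clusters whose mean vectors have the same signs. This preserves the margin, does not increase the information, and leaves at most $2^m$ clusters. ∎

### 7.2 Proof of Lemma 8

The case $N=1$ is immediate, so let $N\ge3$. For $0<i<N$ and every $p\in[0,1]$,
$$\binom Nip^i(1-p)^{N-i}\le\binom Nie^{-NH(i/N)}\le\sqrt{\frac N{2\pi i(N-i)}}.$$
The first inequality maximizes over $p$, and the second is [9, Chapter 10, Lemma 7]. For odd $s$ with $|s|\le\sqrt N$, take $i=(N+s)/2$. Then $i(N-i)\ge N(N-1)/4$, so
$$\Pr(S=s)\le\sqrt{\frac2{\pi(N-1)}}\le\frac1{\sqrt N}.$$
The sum of $1/s$ over odd $s\in[1,\sqrt N]$ is at most $1+\frac14\ln N$. The event $|S|>\sqrt N$ contributes at most $1/\sqrt N$. Hence
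$$\mathbb E|S|^{-1}\le\frac{2(1+\frac14\ln N)+1}{\sqrt N}.\qquad∎$$

### 7.3 Three rounding steps

We identify a cluster with its measure on records, and take $0<\gamma\le1$.

**Trimming.** If a cluster of weight $W$ and margin at least $\delta+\gamma$ loses weight at most $\gamma W$, it keeps margin at least δ. Indeed, each feature sum remains at least $\delta W$ in absolute value. Consequently, if all clusters together lose weight $s$, those that fail this condition have total weight at most $s/\gamma$.

**Filling.** Suppose that $k$ measures with margin at least $\delta'$ have sum at most $P$ and total mass at least $1-\eta$. Distribute the remainder of $P$ among them in proportion to their masses. The result is a soft clustering with margin at least $(1-\eta)\delta'-\eta\ge\delta'-2\eta$.

**Hardening.** A soft clustering with $k$ clusters and margin $\delta+\gamma$ yields a hard clustering with margin δ and at most $5km/\gamma$ clusters.

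To see this, we use the standard vertex argument, as in [8]. Consider the polytope of weights $w_z(v)\ge0$ that sum to 1 at each node and preserve the total weight and the $m$ feature sums of each cluster. It is defined by $n+k(m+1)$ equations, so a vertex has at most that many nonzero entries. Thus at most $s=k(m+1)$ nodes are split between clusters. Make these nodes singletons, and dissolve into singletons every cluster that fails the trimming condition. Singletons have margin 1, and the number of clusters is at most $k+s+s/\gamma\le5km/\gamma$.

### 7.4 Proof of Theorem 10

If $\delta=1$, group the nodes by record. Otherwise let $\gamma=n^{-1/2}$, with $n$ large enough that $\delta+\gamma\le1$. Section 3 gives a soft clustering with margin $\delta+\gamma$, information at most $U(m,\delta+\gamma)$, and at most $2^m$ clusters.

Assign $\lfloor n\pi_zP_z(x)\rfloor$ nodes with record $x$ to cluster $z$. At most $4^m$ nodes remain unassigned. Dissolve the clusters that fail the trimming condition, which releases at most $4^m\sqrt n$ further nodes. Group all unassigned nodes by record.

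The result has margin δ. The joint distribution of record and cluster lives on a set of size at most $2\cdot4^m$, and it has moved by $O(4^m/\sqrt n)$ in total variation. The theorem follows because mutual information is uniformly continuous on a fixed finite set, and $U$ is continuous in δ. ∎

### 7.5 Proof of Theorem 11

*Part 1.* Put $\delta'=\delta+3/m$, so that $(1+\delta')^m\le e^3(2\beta)^m$. If $\delta'\ge1$, grouping by record uses at most $2^m\le e^3(2\beta)^m$ clusters.

Otherwise, repeatedly apply Lemma 6 with margin $\delta'$ to the part of $P$ not yet assigned. Each round removes at least a $(1+\delta')^{-m}$ fraction of that part. After at most $\lceil(1+\delta')^m\ln m\rceil$ rounds, the remaining mass is at most $1/m$. Filling gives margin $\delta+1/m$, and hardening with $\gamma=1/m$ gives the bound.

*Part 2.* For $\delta>1/2$, group by record. For $\delta\le1/2$, apply Theorem 3 with margin $2\delta$ to each group, and take the product of these clusterings. This is a decomposition $P=\sum_z\pi_zP_z$ with margin $2\delta$ and information at most
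$$B=566\,\delta^{3/2}\ln(e/\delta)\,m.$$
We thin it by random sampling, as in Wyner's covering argument [14].

Draw $z$ from π and then $x$ from $P_z$. The variable $J=\ln(P_z(x)/P(x))$ has mean at most $B$, and is a sum of independent terms $J_g$, one for each group. Suppose that group $g$ has $m_g$ features and marginal distribution $P^g$. For $y\ge0$,
$$\Pr(J_g<-y)\le e^{-y}\qquad\text{and}\qquad\Pr(J_g>m_g\ln2+y)\le e^{-y}.$$
The first bound follows from the definition of $J_g$. The second follows from $J_g\le\ln(1/P^g(x^g))$, where $x^g$ is the part of $x$ in group $g$. Hence $\operatorname{Var}J=O(\sum_gm_g^2)=o(m^2)$. With $T=B+\delta^{3/2}m$, Chebyshev's inequality gives $\Pr(J>T)=o(1)$.

Let $P'_z$ be the restriction of $P_z$ to $\{x:P_z(x)\le e^TP(x)\}$. Draw $k=\lceil me^T\rceil$ independent indices $z_i$ from π, and put $F=\frac1k\sum_iP'_{z_i}$. The expected mass of $F$ is $1-o(1)$. For each record $x$,
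$$\mathbb EF(x)\le P(x)\qquad\text{and}\qquad\operatorname{Var}F(x)\le\frac{e^TP(x)^2}k\le\frac{P(x)^2}m.$$
Thus $\mathbb E\sum_x(F(x)-P(x))_+\le m^{-1/2}$. For some draw, $\min(F,P)$ therefore has mass at least $1-\eta$, where $0<\eta=o(1)$.

Define $\nu_i=\frac1kP'_{z_i}\min(1,P/F)$, taken to be zero where $F=0$. These measures sum to $\min(F,P)$, and $\nu_i\le P_{z_i}/k$. At most $k\sqrt\eta$ of them have mass below $(1-\sqrt\eta)/k$. Discard those.

By trimming, the others have margin at least $2\delta-\sqrt\eta$. Their total mass is at least $1-\eta-\sqrt\eta$. For large $m$, filling gives margin $3\delta/2$, and hardening with $\gamma=\delta/2$ gives
$$\ln K\le T+O(\ln(m/\delta))\le600\,\delta^{3/2}\ln(e/\delta)\,m.$$

*Part 3.* This follows from Lemma 4 and the inequality $\mathrm{Inf}(\mathcal C)\le\ln k$. ∎
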